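# A Path Condition on the Uncertain Input Gain for Time-Invariant Output Feedback Stabilization of Minimum-Phase MIMO Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much uncertainty in the input gain matrix a smooth time-invariant output feedback can tolerate. The plant has a vector relative degree and input-to-state stable zero dynamics, and a state feedback that globally stabilizes a nominal model is given. The relative gain error $\Delta$ may depend on state and time, with bounded derivatives, and lies in a known compact set $\mathcal D$ containing zero. We replace the usual bound $\|\Delta\|<1$ by a path condition: the zero matrix can be joined to the identity through real matrices $N$ such that $I+\Delta N$ is nonsingular for all $\Delta\in\mathcal D$. Under this condition, a disturbance observer with a matrix filter recovers the nominal trajectory semi-globally, to any accuracy.

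Suppose further that the drift vanishes at the origin and that the nominal loop and the zero dynamics are locally exponentially stable. Then the undisturbed closed loop is exponentially stable. In this case the condition is also necessary for any $C^1$ time-invariant controller with integral action to make the origin exponentially stable for all constant $\Delta\in\mathcal D$. For convex $\mathcal D$, the condition reduces to invertibility of every $I+\Delta$. For rotational misalignment it admits every bound below $180^\circ$, whereas the norm bound stops at $60^\circ$.

## I. Introduction

A feedback designed for a nominal model usually has to be implemented from output measurements, on a plant that differs from the model. For minimum-phase systems, saturated high-gain observers [2] address the first difficulty, and disturbance observers or extended observers [3], [4] address both. An error in the drift can then be suppressed by raising the observer bandwidth. An error in the input gain cannot: it multiplies the signal that the observer generates, so it stays in the fast loop at every bandwidth.

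The aim of this paper is to determine which gain errors can be handled for multi-input multi-output (MIMO) systems without leaving the class of smooth time-invariant controllers.

Several sufficient conditions are available. Back and Shim [4] confine the gain to a sector and recover the transient of a nominal linear system. Wang, Isidori and Su [5], and later Wang and Kellett [6] for a wider class of invertible systems, bound the distance of the gain from a constant matrix. The closest work is that of Ha and Back [1]. They allow a nonlinear nominal gain $\bar G$ and prove semi-global practical stability when the true gain $G$ satisfies $\|I-G\bar G^{-1}\|\le\mu<1$. Sharp conditions for a scalar gain and a given observer structure appear in [7], [8]. Switching adaptation [9] and dither [10] can cope with an unknown control direction, but such controllers are outside the class studied here.

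Linear theory suggests that a norm bound is not the true limit. The phase margin of a scalar minimum-phase plant can be brought arbitrarily close to $180^\circ$ by conformal mapping [11], [12]. Our construction builds on that idea, using geometrically spaced poles as in [13]. For families of minimum-phase MIMO plants, sufficient conditions for simultaneous stabilization are given in [14]. In general, conditions on the positive real axis decide simultaneous stabilizability of two plants [15], but not of three [16]. We show that for gain uncertainty and integral action, a real-axis condition decides the question for an arbitrary compact family. We have not found this criterion in the literature.

The contribution has three parts. First, we introduce the path condition and construct a disturbance observer filter from any such path. Second, we extend the theorem of [1] from the norm ball to every set satisfying the condition, assuming that the gain has bounded derivatives. Remark 1 makes the comparison precise. We also obtain recovery of the nominal trajectory under bounded disturbances and, under local hypotheses, exponential stability. Third, under the same local hypotheses, we prove that no $C^1$ time-invariant controller with integral action can make the origin exponentially stable for all gain errors in a set that violates the condition.

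Section II states the problem and the condition. Section III gives the controller, the two theorems and their proofs. Section IV contains examples, and Section V concludes.

**Notation:** $[x;y]$ stacks two vectors. Norms are Euclidean or induced, and $\sigma_{\min}$ is the smallest singular value. The Jacobian of $f$ is $Df$, the imaginary unit is $\mathrm i$, and $\mathrm{Rot}(\theta)$ is the planar rotation by $\theta$.

## II. Problem Formulation

Consider a system with $m$ inputs, $m$ outputs and vector relative degree $\{\nu_1,\dots,\nu_m\}$, written in normal form:

$$
\begin{aligned}
\dot z&=F_0(z,x),\\
\dot x&=Ax+B\big(F(z,x)+G(z,x,t)u+d(t)\big),\\
y&=Cx.
\end{aligned}\tag{1}
$$

The block-diagonal matrices $A,B,C$ describe $m$ integrator chains: $y_i=x_{i1}$, $\dot x_{ij}=x_{i,j+1}$ for $j<\nu_i$, and $B$ acts on the last state of each chain. In particular, $B^\top A=0$ and $B^\top B=I$. The functions $F_0$ and $F$ are smooth and known. The disturbance $d$ is measurable and satisfies $\|d(t)\|\le\bar d$ for a known $\bar d\geq 0$.

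Let $\bar G(x)$ be a known, smooth, invertible nominal gain, and let $U_r$ be a smooth state feedback. The nominal closed loop is

$$
\dot\chi_n=f(\chi_n),\qquad f(\bar z,x)=\big[F_0(\bar z,x);\,Ax+Bv(\bar z,x)\big],\tag{2}
$$

where $v(\bar z,x)=F(\bar z,x)+\bar G(x)U_r(\bar z,x)$.

**Assumption 1:** There are $\beta_z\in\mathcal{KL}$ and $\gamma_z\in\mathcal K$ such that, for every bounded input $x$, the solutions of $\dot z=F_0(z,x)$ satisfy

$$\|z(t)\|\le\beta_z(\|z(0)\|,t)+\gamma_z\Big(\sup_{0\le s\le t}\|x(s)\|\Big).\qquad\diamond$$

**Assumption 2:** The origin of (2) is globally asymptotically stable. Thus $\|\chi_n(t)\|\le\beta(\|\chi_n(0)\|,t)$ for some $\beta\in\mathcal{KL}$. $\diamond$

**Assumption 3:** The gain is $G=(I+\Delta(z,x,t))\bar G(x)$, where $\Delta$ takes values in a known compact set $\mathcal D\subset\mathbb R^{m\times m}$ with $0\in\mathcal D$. The function $\Delta$ is $C^1$. On each compact set of $(z,x)$, its first derivatives have a known bound that is uniform in $t$. $\diamond$

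Define

$$
\mathcal O=\{N\in\mathbb R^{m\times m}:\ \det(I+\Delta N)\neq0\ \text{ for all }\Delta\in\mathcal D\}.
$$

This set contains $0$, and it is open because $\mathcal D$ is compact.

**Assumption 4 (path condition):** There is a continuous $N:[0,1]\to\mathcal O$ with $N(0)=0$ and $N(1)=I$. $\diamond$

The last assumption is used only in statements about exponential stability.

**Assumption 5:** $F(0,0)=0$, and the matrices $Df(0)$ and $\frac{\partial F_0}{\partial z}(0,0)$ are Hurwitz. $\diamond$

The following tests help in checking the path condition.

**Proposition 1:**

(a) If no $I+\Delta$ with $\Delta\in\mathcal D$ has an eigenvalue in $(-\infty,0]$, then Assumption 4 holds with $N(\sigma)=\sigma I$.

(b) If $\mathcal D$ is star-shaped about $0$, for instance convex, then Assumption 4 holds if and only if every $I+\Delta$ with $\Delta\in\mathcal D$ is invertible.

(c) Under Assumption 4, the inclusion of $I+\mathcal D$ in $GL_m(\mathbb R)$ is homotopic to a constant map.

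(d) If $\mathcal D$ is semialgebraic with rational data, then Assumption 4 can be decided by a finite algorithm. $\diamond$

*Proof:* For $\sigma\in(0,1]$, the matrix $I+\sigma\Delta$ is singular exactly when $1-1/\sigma$ is an eigenvalue of $I+\Delta$. This gives (a). In (b), invertibility is the statement $I\in\mathcal O$, so it is necessary. It is sufficient because $\sigma\Delta\in\mathcal D$. In (c), the homotopy is $I+\Delta N(\sigma)$. For (d), quantifier elimination gives a semialgebraic description of $\mathcal O$, and it is decidable whether two rational points lie in the same component of such a set [17]. ∎

**Remark 1:** The ball $\|\Delta\|\le\mu<1$ of [1] satisfies test (a). Two further points matter in the comparison with [1].

First, the nominal gain in [1] has the form $\tilde G(z,x)$, and its closeness to $G$ is stated with the same $z$ in both. The proof of [1, Lemma 3], however, applies the bound to $G(z,x,t)\tilde G^{-1}(\bar z,x)$, where the controller state $\bar z$ is unrelated to $z$. In that form the hypothesis is covered here. Take $\bar G(x)=\tilde G(0,x)$ and replace $U_r$ by $\bar G^{-1}\tilde GU_r$, which leaves (2) unchanged.

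Second, no bound on the derivatives of $G$ is stated in [1], although [1, Lemma 4] uses one. For the ball we do not need such a bound; see Remark 3. $\diamond$

The objective is a smooth time-invariant output feedback under which $x$ follows its nominal trajectory to a prescribed accuracy, for all initial states in a prescribed compact set.

## III. Main Result

We first describe the controller and state the results. We then analyze the closed loop and prove the converse.

### A. Proposed Controller

The controller is

$$
\begin{aligned}
\dot{\bar z}&=F_0(\bar z,\phi(q)),\\
\dot q&=Aq+L_\tau(y-Cq),\qquad \hat a=B^\top L_\tau(y-Cq),\\
\tau\dot p&=A_Qp+B_Q\big[C_Qp+\Phi\big(v(\bar z,\phi(q))-\hat a\big)\big],\\
u&=U_r(\bar z,\phi(q))+\bar G^{-1}(\phi(q))\,C_Qp,
\end{aligned}\tag{3}
$$

with $0<\tau\le1$. The matrix $L_\tau$ is block diagonal, with blocks $[\alpha_{i1}/\tau^2;\dots;\alpha_{i\nu_i}/\tau^{2\nu_i}]$. The coefficients are chosen so that $s^{\nu_i}+\alpha_{i1}s^{\nu_i-1}+\dots+\alpha_{i\nu_i}$ is Hurwitz. Then $A_\xi:=A-L_1C$ is Hurwitz. The signal $\hat a$ estimates

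$$a:=B^\top\dot x=F+Gu+d.$$

**Remark 2:** The nominal copy $\bar z$ and the use of $\hat a=B^\top\dot q$ follow [1]. There the output of the disturbance observer is saturated, and the circle criterion is applied to the saturated loop. Our filters need not satisfy that criterion. We therefore saturate a signal entering the filter, and make the $q$-dynamics faster than the filter, so that peaking ends before $p$ has moved appreciably. Feedback of the highest derivative and a similar ordering of time scales appear in [18], [19]. $\diamond$

We begin the design with the filter $Q(s)=C_Q(sI-A_Q)^{-1}B_Q$. Call it *admissible* if $A_Q$ is Hurwitz, $Q(0)=I$, and

$$
A_\Delta:=A_Q-B_Q\Delta C_Q\ \text{ is Hurwitz for all }\Delta\in\mathcal D.
$$

Under Assumption 4 the path $N$ may be taken polynomial. Indeed, its Bernstein polynomials have the same endpoints and converge uniformly to it, and $\mathcal O$ is open. For a polynomial path, put

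$$
\mu_0=\min_{\Delta\in\mathcal D,\ \sigma\in[0,1]}\sigma_{\min}\big(I+\Delta N(\sigma)\big)>0,\qquad
\mu_1=\max_{\Delta\in\mathcal D,\ w\in\mathbb C,\ |w|\le1}\|\Delta N'(w)\|.
$$

**Lemma 1:** Under Assumption 4, let $N$ be a polynomial path and let $k>3\mu_1/\mu_0$ be an integer. Define

$$
Q(s)=N(h_k(s)),\qquad h_k(s)=\frac1k\sum_{j=1}^k\frac{2^j}{s+2^j}.\tag{4}
$$

Then every realization of $Q$ with $A_Q$ Hurwitz is admissible. One of order $km\deg N$ exists. $\diamond$

*Proof:* The filter is stable. It is strictly proper because $N(0)=0$, and $Q(0)=N(1)=I$. A cascade of $\deg N$ copies of $h_k(s)I$ realizes it with the stated order.

Let $\operatorname{Re}s\ge0$. Each fraction $2^j/(s+2^j)$ has modulus at most one and positive real part. Hence $|h_k(s)|\le1$ and $\operatorname{Re}h_k(s)\in[0,1]$.

We claim that $|\operatorname{Im}h_k(s)|\le3/k$. This is clear for $s=0$. For $s\ne0$, put $t_j=2^j/|s|$. Then

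$$
\Big|\operatorname{Im}\frac{2^j}{s+2^j}\Big|\le\frac{2^j|s|}{|s|^2+4^j}\le\min\{t_j,1/t_j\}.
$$

Let $\bar t\in(1/2,1]$ be the largest $t_j$, $j\in\mathbb Z$, that does not exceed one. The sum of the right-hand side over all $j\in\mathbb Z$ is $2\bar t+1/\bar t\le3$, which proves the claim.

The segment from $\operatorname{Re}h_k(s)$ to $h_k(s)$ lies in the closed unit disk. Therefore

$$
\sigma_{\min}\big(I+\Delta Q(s)\big)\ge\mu_0-3\mu_1/k>0 .
$$

Finally,

$$
\det(sI-A_\Delta)=\det(sI-A_Q)\det\big(I+\Delta Q(s)\big),\tag{5}
$$

so $A_\Delta$ has no eigenvalue with $\operatorname{Re}s\ge0$. ∎

The filter depends only on $\mathcal D$. In cases (a) and (b) of Proposition 1 it is simply $h_k(s)I$, an average of first-order lags spaced one octave apart.

For an admissible filter, let $P(\Delta)$ solve $PA_\Delta+A_\Delta^\top P=-I$. This function is smooth on a neighborhood of $\mathcal D$. Hence its derivative is bounded on $\mathcal D$, and $\lambda_1I\le P(\Delta)\le\lambda_2I$ there for some $\lambda_1,\lambda_2>0$.

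It remains to choose $\phi$ and $\Phi$. Write $\chi=[\bar z;x]$, fix $R>0$, and consider initial states with

$$
\|z(0)\|,\ \|\chi(0)\|,\ \|q(0)\|,\ \|p(0)\|\le R.\tag{6}
$$

Put $r=\beta(R,0)+2$ and $r_z=\beta_z(R,0)+\gamma_z(r)+1$. Let $\phi$ be smooth, bounded, and equal to the identity on the ball of radius $r+1$. With $\hat x=\phi(q)$, define

$$
b=v(\bar z,\hat x)-F(z,x)-d-(I+\Delta)\bar G(x)U_r(\bar z,\hat x).
$$

Then (1) and (3) give

$$
v(\bar z,\hat x)-a=b-(I+\Delta)\bar G(x)\bar G^{-1}(\hat x)C_Qp.\tag{7}
$$

Let $\bar b$ and $\bar v$ bound $\|b\|$ and $\|v(\bar z,\hat x)\|$ for $\|z\|\le r_z$, $\|\chi\|\le r$, all $q$, all $\Delta\in\mathcal D$ and $\|d\|\le\bar d$. Set

$$
\bar\eta=\sqrt{\lambda_2/\lambda_1}\,\max\big\{R+1,\ 4\lambda_2(\|B_Q\|\bar b+1)\big\},\qquad \bar p=\bar\eta+2 .
$$

Let $\Omega$ be the set of closed-loop states with $\|z\|\le r_z$, $\|\chi\|\le r$ and $\|p\|\le\bar p$. Let $\bar a$ and $\bar u$ bound $\|a\|$ and $\|u\|$ on $\Omega$, and put

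$$
\bar\xi=1+\bar a\int_0^\infty\|e^{A_\xi t}B\|\,dt .
$$

Choose $\Phi$ smooth, bounded, and equal to the identity on the ball of radius $\bar v+\|A_\xi\|\bar\xi$. None of these constants depends on $\Phi$ or $\tau$.

We can now state the main results.

**Theorem 1:** Let Assumptions 1–3 hold and let $Q$ be admissible. By Lemma 1, such a filter exists under Assumption 4. Given $R>0$, choose $\phi$ and $\Phi$ as above.

(a) For each $\epsilon>0$ there are $\tau^*,T_\epsilon>0$ such that, for $0<\tau<\tau^*$, every solution of (1) and (3) satisfying (6) is bounded on $[0,\infty)$ and satisfies

$$
\|\chi(t)-\chi_n(t)\|\le\epsilon\ \text{ and }\ \|u(t)\|\le\bar u\quad(t\ge0),\qquad
\|x(t)\|\le\epsilon\quad(t\ge T_\epsilon).
$$

Here $\chi_n$ is the solution of (2) with $\chi_n(0)=\chi(0)$.

(b) Suppose also that Assumption 5 holds and $d=0$. For all sufficiently small $\tau$, the origin of the closed loop is locally exponentially stable, and every solution satisfying (6) converges to it exponentially.

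In both parts, the same bound on $\tau$ serves for all gains and disturbances with the given bounds. $\square$

**Theorem 2:** Let Assumptions 1, 2 and 5 hold, and let $\mathcal D$ be compact with $0\in\mathcal D$. The following are equivalent.

(i) Assumption 4 holds.

(ii) An admissible filter exists.

(iii) There is a controller $\dot p_c=\Gamma(p_c,y)$, $u=\Upsilon(p_c,y)$, of any finite order, with $\Gamma$ and $\Upsilon$ of class $C^1$ and zero at the origin, that has the following two properties.

- For every constant $\Delta\in\mathcal D$, the origin of the closed loop with $G=(I+\Delta)\bar G(x)$ and $d=0$ is locally exponentially stable.
- (Integral action.) For $\Delta=0$, the linearized closed loop has zero DC gain from $d$ to $y$.

If $DF(0,0)=0$, as for pure integrator chains, the equivalence also holds with integral action omitted from (iii). $\square$

### B. Stability Analysis of the Closed-Loop System

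This subsection proves Theorem 1. The constants implied by $O(\cdot)$ may depend on the design and on the bounds in the assumptions. They do not depend on $\tau$, on $t$, on the initial state, or on the particular gain and disturbance.

Let $E=-C_QA_Q^{-1}$. Since $Q(0)=I$,

$$
EB_Q=I,\qquad E(A_Q+B_QC_Q)=0.\tag{8}
$$

Introduce the variables

$$
\xi_{ij}=\frac{q_{ij}-x_{ij}}{\tau^{2(\nu_i-j+1)}},\qquad
\eta=p+\tau B_QB^\top\xi,\qquad
\tilde\chi=[\bar z;\ x+\tau BE\eta].
$$

Let $\Omega_0$ be the part of $\Omega$ where $\|\xi\|\le\bar\xi$.

**Lemma 2:** Along every solution,

$$
\tau^2\dot\xi=A_\xi\xi-Ba,\qquad \hat a=B^\top A_\xi\xi=a+\tau^2B^\top\dot\xi .\tag{9}
$$

For small $\tau$, both saturations are inactive on $\Omega_0$, and there

$$
\tau\dot\eta=A_\Delta\eta+B_Qb+O(\tau\|\xi\|),\tag{10}
$$

$$
\dot{\tilde\chi}=f(\chi)+O(\tau^2\|\xi\|).\qquad\diamond\tag{11}
$$

*Proof:* The observer error satisfies $\frac{d}{dt}(q-x)=(A-L_\tau C)(q-x)-Ba$. Scaling gives the first equation of (9). The second follows from $\hat a_i=-\alpha_{i\nu_i}\xi_{i1}$ and $B^\top B=I$.

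On $\Omega_0$ we have $\|q-x\|\le\tau^2\|\xi\|\le1$ for small $\tau$, so $\phi(q)=q$. Also $\|v-\hat a\|\le\bar v+\|A_\xi\|\bar\xi$, so $\Phi$ is inactive. By (3) and (9),

$$
\tau\dot\eta=(A_Q+B_QC_Q)p+B_Q\big(v(\bar z,q)-a\big).\tag{12}
$$

Insert (7), and use $\bar G(x)\bar G^{-1}(q)=I+O(\tau^2\|\xi\|)$ and $p=\eta+O(\tau\|\xi\|)$. This gives (10).

Multiplying (12) by $E$ and using (8) gives $\tau E\dot\eta=v(\bar z,q)-a$. Hence

$$
\dot{\tilde\chi}=\big[F_0(\bar z,q);\ Ax+Bv(\bar z,q)\big],
$$

which implies (11). ∎

Equation (11) shows that boundedness of the fast variables is enough for the slow state to follow (2). We now prove this boundedness. Fix a solution satisfying (6). Let $t^*$ be the supremum of the times up to which it exists with $\|\chi\|<r$ and $\|p\|<\bar p$. Put $t_\tau=\tau^{3/2}$.

**Lemma 3:** For small $\tau$, we have $t^*>t_\tau$, the solution lies in $\Omega_0$ on $[t_\tau,t^*)$, and $\|p\|\le\bar p-1$ on $[0,t^*)$. $\diamond$

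*Proof:* By Assumption 1, the solution lies in $\Omega$ on $[0,t^*)$. There $\|a\|\le\bar a$ and $\dot z,\dot\chi=O(1)$. Since $\Phi$ is bounded, $\dot p=O(1/\tau)$. By (9), $\xi$ is bounded on this interval.

Up to time $t_\tau$, the state $\chi$ therefore moves by $O(\tau^{3/2})$ and $p$ moves by $O(\tau^{1/2})$. So $t^*>t_\tau$ and $\|p\|\le R+1/2$ on $[0,t_\tau]$, for small $\tau$.

Let $\bar\nu=\max_i\nu_i$, so that $\|\xi(0)\|\le2R\tau^{-2\bar\nu}$. Choose $c_0,\lambda_0>0$ with $\|e^{A_\xi t}\|\le c_0e^{-\lambda_0t}$. For $t\in[t_\tau,t^*)$, (9) gives

$$
\|\xi(t)\|\le2Rc_0\,\tau^{-2\bar\nu}e^{-\lambda_0/\sqrt\tau}+\bar\xi-1\le\bar\xi
$$

when $\tau$ is small. Thus the solution lies in $\Omega_0$ on this interval, and $\|\eta(t_\tau)\|\le R+1$.

Following the usual treatment of slowly varying systems [20, Sec. 9.6], take

$$W=\eta^\top P\big(\Delta(z,x,t)\big)\eta .$$

By Assumption 3 and $\dot z,\dot x=O(1)$, the derivative of $P$ along the solution is $O(1)$. Then (10) yields, for small $\tau$,

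$$
\begin{aligned}
\tau\dot W&\le-\big(1-O(\tau)\big)\|\eta\|^2+2\lambda_2\big(\|B_Q\|\bar b+O(\tau)\big)\|\eta\|\\
&\le-\tfrac12\|\eta\|^2+2\lambda_2\big(\|B_Q\|\bar b+1\big)\|\eta\| .
\end{aligned}
$$

Hence $\dot W\le0$ whenever $\|\eta\|\ge4\lambda_2(\|B_Q\|\bar b+1)$. It follows that $\|\eta\|\le\bar\eta$ on $[t_\tau,t^*)$, and so $\|p\|\le\bar\eta+O(\tau)\le\bar p-1$. ∎

*Proof of Theorem 1(a):* On $[t_\tau,t^*)$ we have $\tilde\chi-\chi=O(\tau)$, and (11) holds. On $[0,t_\tau]$ both $\dot\chi$ and $f(\chi)$ are $O(1)$. Therefore, for $0\le t'\le t<t^*$,

$$
\chi(t)=\chi(t')+\int_{t'}^tf(\chi(s))\,ds+O\big(\tau(1+t-t')\big).\tag{13}
$$

Choose $\delta\in(0,1]$ with $2\delta\le R$ and $\beta(2\delta,0)+2\delta\le\epsilon$. Choose $T>0$ with $\beta(R,T)\le\delta$.

Nominal solutions starting in the ball of radius $R$ remain in the ball of radius $r-2$, and $f$ is Lipschitz on the ball of radius $r$. For small $\tau$, Gronwall's inequality applied to (13) thus gives the following. If $\|\chi(t')\|\le R$, then on $[t',t'+T]\cap[0,t^*)$ the state $\chi$ is within $\delta$ of the nominal solution that starts from $\chi(t')$ at time $t'$.

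Apply this at $t'=0,T,2T,\dots$. By induction, $\|\chi(lT)\|\le2\delta$ for each $l\ge1$ with $lT<t^*$, and $\|\chi\|\le r-1$ on $[0,t^*)$. By Lemma 3, $\|p\|\le\bar p-1$ on the same interval, and $z$ and $q$ are bounded. Hence $t^*=\infty$, the solution is bounded, and $\|u\|\le\bar u$.

On $[0,T]$ we have $\|\chi-\chi_n\|\le\delta$. For $t\ge T$ we have $\|\chi\|\le\beta(2\delta,0)+\delta$ and $\|\chi_n\|\le\delta$. The claim follows with $T_\epsilon=T$. ∎

*Proof of Theorem 1(b):* We have $f(0)=0$ and $F(0,0)=0$. Hence $F_0$, $v$ and $U_r$ also vanish at the origin. Put

$$\zeta=[\zeta_1;\zeta_2;\zeta_3;\zeta_4]=[\tilde\chi;z;\eta;\xi].$$

For fixed $\tau$, this is a linear change of the closed-loop coordinates.

On $\Omega_0$, the differences $\chi-\tilde\chi$, $p-\eta$ and $q-x$ are $O(\tau\|\zeta\|)$. Since $d=0$, Lemma 2 and the Lipschitz property of the data give

$$
\begin{aligned}
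\dot\zeta_1&=f(\zeta_1)+O(\tau\|\zeta\|),\\
\dot\zeta_2&=F_0(\zeta_2,0)+O(\|\zeta_1\|+\tau\|\zeta\|),\\
\tau\dot\zeta_3&=A_\Delta\zeta_3+O(\|\zeta_1\|+\|\zeta_2\|+\tau\|\zeta\|),\\
\tau^2\dot\zeta_4&=A_\xi\zeta_4+O(\|\zeta_1\|+\|\zeta_2\|+\|\zeta_3\|+\tau\|\zeta\|).
\end{aligned}
$$

By Assumption 5, there are $\delta_0>0$ and positive definite quadratic forms $V_1,V_2$ such that

$$DV_1\,f(\zeta_1)\le-\|\zeta_1\|^2,\qquad DV_2\,F_0(\zeta_2,0)\le-\|\zeta_2\|^2$$

whenever $\|\zeta_1\|,\|\zeta_2\|\le\delta_0$. Let $\Omega_1$ be the part of $\Omega_0$ where these two norm bounds hold. Take $V_3=W$ and $V_4=\xi^\top P_\xi\xi$, where $P_\xi A_\xi+A_\xi^\top P_\xi=-I$.

Put $(\tau_1,\tau_2,\tau_3,\tau_4)=(1,1,\tau,\tau^2)$. By Young's inequality, there is $c\ge1$, independent of $\tau$, such that on $\Omega_1$

$$
\tau_i\dot V_i\le-\tfrac12\|\zeta_i\|^2+c\sum_{l<i}\|\zeta_l\|^2+c\tau\|\zeta\|^2,\qquad i=1,\dots,4.
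$$

The last term also absorbs the derivative of $P$.

Let $\kappa=1/(8c)$ and $V=\sum_i\kappa^i\tau_iV_i$. Since $c\sum_{i>l}\kappa^i\le\kappa^l/4$, we obtain on $\Omega_1$, for small $\tau$,

$$
\dot V\le-\big(\tfrac14\kappa^4-c\tau\big)\|\zeta\|^2\le-\tfrac18\kappa^4\|\zeta\|^2 .
$$

For fixed $\tau$, the function $V$ lies between two positive multiples of $\|\zeta\|^2$, and $\Omega_1$ contains a neighborhood of the origin. This proves local exponential stability.

Finally, apply part (a) with $\epsilon\le\delta_0/4$ and $\gamma_z(2\epsilon)\le\delta_0/2$. Eventually $\|\chi\|\le2\epsilon$, so $\|\tilde\chi\|\le\delta_0$ for small $\tau$. By Assumption 1, eventually $\|z\|\le\delta_0$ as well. Every solution satisfying (6) therefore stays in $\Omega_1$ after a finite time, and $V$ decays exponentially from then on. ∎

**Remark 3:** The proof uses only the inequality $PA_\Delta+A_\Delta^\top P\le-I$. The derivative bounds of Assumption 3 serve only to estimate $\dot P$. They can thus be dropped when a constant $P$ exists. For the ball $\|\Delta\|\le\mu<1$, take $A_Q=-I$, $B_Q=C_Q=I$ and $P=I/(2(1-\mu))$. $\diamond$

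### C. Necessity of the Path Condition

This subsection proves Theorem 2. The implication (i) $\Rightarrow$ (ii) is Lemma 1.

*(ii) $\Rightarrow$ (iii):* For small $\tau$, the controller (3) has the first property by Theorem 1(b). To verify integral action, consider a steady state of the linearized loop under a constant $d$.

The $x$-equation gives $Ax=0$. The $q$-equation then gives $(A-L_\tau C)(q-x)=0$, so $q=x$ and $\hat a=0$. Multiplying the $p$-equation by $E$ and using (8) gives $Dv(0)\chi=0$. Together with $Ax=0$ and the $\bar z$-equation, this says that $Df(0)\chi=0$. Hence $\chi=0$ and $y=0$.

*(iii) $\Rightarrow$ (i):* Let $X=[z;x;p_c]$ and $\mathcal B=[0;B;0]$. Let $\mathcal CX$ be the linear part of $\bar G(0)u$. Since $u$ vanishes at the origin, the linearized closed loop is

$$
\dot X=(\mathcal A+\mathcal B\Delta\mathcal C)X+\mathcal Bd,
$$

where $\mathcal A$ does not depend on $\Delta$.

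An equilibrium of a $C^1$ autonomous system is exponentially stable if and only if its Jacobian is Hurwitz [20, Cor. 4.3]. So $\mathcal A+\mathcal B\Delta\mathcal C$ is Hurwitz for every $\Delta\in\mathcal D$, including $\Delta=0$. For real $s\ge0$, define

$$S(s)=-\mathcal C(sI-\mathcal A)^{-1}\mathcal B .$$

This is a continuous real matrix function that tends to zero as $s\to\infty$. Moreover,

$$
\det\big(I+\Delta S(s)\big)=\frac{\det(sI-\mathcal A-\mathcal B\Delta\mathcal C)}{\det(sI-\mathcal A)}\neq0 .
$$

Thus $S(s)\in\mathcal O$ for all $s\ge0$.

It remains to show that $S(0)=I$. For $\Delta=0$ and constant $d$, the steady state $X=-\mathcal A^{-1}\mathcal Bd$ satisfies $\mathcal CX=-S(0)d$. The equation for $B^\top x$ therefore reads

$$
0=DF(0,0)[z;x]-S(0)d+d .\tag{14}
$$

If $DF(0,0)=0$, the first term vanishes. Otherwise, integral action gives $y=0$, and the chain structure gives $x=0$. Then $z=0$, because $\frac{\partial F_0}{\partial z}(0,0)$ is invertible, and the first term again vanishes.

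As $d$ is arbitrary, (14) gives $S(0)=I$. The required path is $N(\sigma)=S(1/\sigma-1)$ for $\sigma\in(0,1]$, with $N(0)=0$. ∎

## IV. Examples

### A. A Satellite with Misaligned Thrusters

Consider the planar satellite of [1] near a circular orbit of radius $r_*$. It has relative degree $\{2,2\}$, no zero dynamics, and $F(0)=0$. After the known part of the attitude is removed by rotating the input, the gain is

$$
G=\frac1{m_s}M(x)\,\mathrm{Rot}(\tilde\theta(t)),\qquad M(x)=\operatorname{diag}\Big\{1,\frac{r_*}{x_{11}+r_*}\Big\}.
$$

Here $m_s$ is the mass. The unknown misalignment is $C^1$, has bounded rate, and satisfies $|\tilde\theta|\le\theta_{\max}$. Take $\bar G=M/\bar m$, and choose $U_r$ so that (2) is linear and Hurwitz.

To obtain globally smooth data, replace the radius in all denominators by a smooth function that agrees with it on the operating range and takes values in a compact subset of $(0,\infty)$. By Theorem 1(a), this change has no effect when the nominal trajectory stays more than $\epsilon$ inside that range.

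With $\varrho=\bar m/m_s$, the matrix $I+\Delta=\varrho M\,\mathrm{Rot}(\tilde\theta)M^{-1}$ has eigenvalues $\varrho e^{\pm\mathrm i\tilde\theta}$. The bound $\|\Delta\|<1$ forces $\varrho<2\cos\tilde\theta$. Even with known mass, it therefore requires $\theta_{\max}<60^\circ$. By Proposition 1(a), Theorem 1 applies for every $\theta_{\max}<180^\circ$ and every compact positive range of $\varrho$ containing one.

For $\varrho=1$, two lags are enough. Take $Q(s)=h(s)I$ with

$$
h(s)=\frac12\Big(\frac1{s+1}+\frac{\omega_0}{s+\omega_0}\Big),\qquad\omega_0>1 .
$$

The matrix $A_\Delta$ is Hurwitz at $\tilde\theta=0$. By (5), one of its eigenvalues can reach a point $\mathrm i\omega$ only if

$$h(\mathrm i\omega)=\frac{1}{1-e^{\pm\mathrm i\tilde\theta}}=\frac12\pm\frac{\mathrm i}2\cot\frac{\tilde\theta}{2}.$$

The real part of $h(\mathrm i\omega)$ equals $1/2$ only at $\omega^2=\omega_0$, where $|\operatorname{Im}h|=\sqrt{\omega_0}/(1+\omega_0)$. Hence the filter is admissible whenever

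$$
\tan\frac{\theta_{\max}}2<\frac{1+\omega_0}{2\sqrt{\omega_0}} .
$$

For instance, $\omega_0=100$ covers $\theta_{\max}=157^\circ$.

The limit of $180^\circ$ is sharp. At $x=0$ the matrices $I+\Delta$ then include the full loop of rotations, which is not contractible in $GL_2(\mathbb R)$. By Proposition 1(c), no path exists. The necessity proof uses only the gain at the origin, so no controller as in Theorem 2(iii) handles all constant misalignments.

### B. A Set That Needs a Curved Path

The path condition is strictly weaker than the eigenvalue test, even when that test is combined with a constant precompensator. Let $m=2$, $g>0$, $\Theta\ge\pi$, and

$$
I+\mathcal D=\{e^{g\theta}\,\mathrm{Rot}(\theta):|\theta|\le\Theta\}.
$$

Let $H=[h_{ij}]$ be any constant real matrix. If $\det H\le0$, then $H$ itself has an eigenvalue in $(-\infty,0]$. Suppose that $\det H>0$. Over a full turn, the trace of $\mathrm{Rot}(\theta)H$ attains the value

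$$
-\sqrt{(h_{11}+h_{22})^2+(h_{21}-h_{12})^2}\le-2\sqrt{\det H},
$$

and at that angle both eigenvalues are real and negative. So the matrices $(I+\Delta)H$ never all pass test (a).

A path nevertheless exists. Identify scaled rotations with complex numbers, and put $\ell(t)=e^{(g+\mathrm i)t}$ for $t\in\mathbb R$. This function has modulus one only at $t=0$, so it never equals $-1$. The curve $N=\ell/(1+\ell)$ runs from $0$ to $1$ as $t$ runs from $-\infty$ to $\infty$. For $1+\Delta=\ell(\theta)$,

$$
1+\Delta N=\frac{1+\ell(t+\theta)}{1+\ell(t)}\ne0 .
$$

Thus Theorem 1 applies to a spiral with any finite number of turns, although the circle obtained for $g=0$ violates the path condition.

## V. Conclusions

We have replaced the norm bound on the gain error by the requirement that $0$ and $I$ lie in the same component of the set $\mathcal O$. For minimum-phase systems whose gain error has bounded derivatives, this condition gives semi-global recovery of the nominal trajectory by a smooth time-invariant disturbance observer. Under the local hypotheses of Assumption 5 it also gives exponential stability, and it is then necessary among $C^1$ time-invariant controllers with integral action.

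The filter may need a high order and widely spread poles, and measurement noise has not been analyzed. The converse does not cover switching or time-varying controllers, or stability that is only asymptotic or practical. Finding the smallest filter order for a given $\mathcal D$ is a natural next question.

## References

[1] W. Ha and J. Back, "An output feedback stabilizer for MIMO nonlinear systems with uncertain input gain: Nonlinear nominal model," arXiv:1903.07290, 2019.

[2] F. Esfandiari and H. K. Khalil, "Output feedback stabilization of fully linearizable systems," *Int. J. Control*, vol. 56, no. 5, 1992.

[3] L. B. Freidovich and H. K. Khalil, "Performance recovery of feedback-linearization-based designs," *IEEE Trans. Automat. Contr.*, vol. 53, no. 10, 2008.

[4] J. Back and H. Shim, "An inner-loop controller guaranteeing robust transient performance for uncertain MIMO nonlinear systems," *IEEE Trans. Automat. Contr.*, vol. 54, no. 7, 2009.

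[5] L. Wang, A. Isidori, and H. Su, "Output feedback stabilization of nonlinear MIMO systems having uncertain high-frequency gain matrix," *Systems & Control Letters*, vol. 83, 2015.

[6] L. Wang and C. M. Kellett, "Robust output feedback stabilization of MIMO invertible nonlinear systems with output-dependent multipliers (extended version)," arXiv:2007.15435, 2020.

[7] H. Shim and N. H. Jo, "An almost necessary and sufficient condition for robust stability of closed-loop systems with disturbance observer," *Automatica*, vol. 45, no. 1, 2009.

[8] "The necessary and sufficient condition for the uncertain control gain in active disturbance rejection control," arXiv:2006.11731, 2020.

[9] C. I. Byrnes and J. C. Willems, "Adaptive stabilization of multivariable linear systems," in *Proc. 23rd IEEE Conf. Decision and Control*, 1984.

[10] A. Scheinker and M. Krstić, "Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions," *IEEE Trans. Automat. Contr.*, vol. 58, no. 5, 2013.

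[11] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Automat. Contr.*, vol. 30, no. 10, 1985.

[12] J. C. Doyle, B. A. Francis, and A. R. Tannenbaum, *Feedback Control Theory*. Macmillan, 1992.

[13] A. Oustaloup, F. Levron, B. Mathieu, and F. M. Nanot, "Frequency-band complex noninteger differentiator: Characterization and synthesis," *IEEE Trans. Circuits Syst. I*, vol. 47, no. 1, 2000.

[14] K. Wei and B. R. Barmish, "An iterative design procedure for simultaneous stabilization of MIMO systems," *Automatica*, vol. 24, no. 5, 1988.

[15] M. Vidyasagar and N. Viswanadham, "Algebraic design techniques for reliable stabilization," *IEEE Trans. Automat. Contr.*, vol. 27, no. 5, 1982.

[16] V. Blondel, M. Gevers, R. Mortini, and R. Rupp, "Simultaneous stabilization of three or more plants: Conditions on the positive real axis do not suffice," *SIAM J. Control Optim.*, vol. 32, no. 2, 1994.

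[17] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[18] V. D. Yurkevich, *Design of Nonlinear Control Systems with the Highest Derivative in Feedback*. World Scientific, 2004.

[19] J. Lee, R. Mukherjee, and H. K. Khalil, "Output feedback performance recovery in the presence of uncertainties," *Systems & Control Letters*, vol. 90, 2016.

[20] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice-Hall, 2002.
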